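\documentclass{article}
\usepackage{amsmath,amssymb,enumitem,geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lc}{\operatorname{lc}}

\title{Replacing the Exclusion Restriction: Identification of Racial Disparity in Credit Prices and Scores under Unobserved Race}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression estimators of racial disparity under unobserved race assume that some predictor of race has no direct effect on the outcome. We show that for prices and credit scores a distributional assumption can replace this exclusion restriction. The outcome is the sum of a baseline, with an arbitrary unknown law for each race, and an independent direct effect whose characteristic function is entire and zero-free. The direct effect may be any constant, any Gaussian, or any infinitely divisible variable with all exponential moments, and its law may depend arbitrarily on race, surname and geography together. For $K$ races, we prove that two such models with the same observable law have the same race-specific outcome laws wherever the race probability vector avoids fewer than $4^K$ quadrics. The probabilities need only be calibrated up to an unknown race prior. If they put no mass on any quadric, and either the prior is known or the outcome depends on race given the predictors, the joint law of race and outcome is point-identified. So are the approval rates of decisions made from the outcome and the predictors. Under these conditions we give an estimator that is consistent over compact model classes. For calibrated probabilities, bounded moments and a full-rank polynomial design with three or more applicants per cell, arbitrary race-neutral shifts make the minimax rate exactly $n^{-1/6}$. Identification can fail for direct effects with exponential tails.
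\end{abstract}

\section*{Introduction}

The Equal Credit Opportunity Act forbids racial discrimination in the price of credit as well as in its approval, yet outside mortgage lending creditors generally may not record race. Examiners therefore work with a vector $\phi$ of race probabilities computed from predictors $Z$, usually by the Bayesian Improved Surname Geocoding (BISG) method of Elliott et al.~\cite{elliott}.

The point estimators in use rest on one of two exclusions. The Weighting estimator, analyzed by Chen et al.~\cite{chen}, is justified when race has no bearing on the outcome given $Z$. McCartan et al.~\cite{mccartan} instead treat surname as an instrument for race. Their extension to name effects still excludes all but a low-dimensional summary of the name. Fisher, Lesnik and Sch\"afer~\cite{fisher} obtain least squares and likelihood estimators when the outcome is independent of $Z$ given race, (CI-YZ), and the probabilities are calibrated, (ACC). Kurbucz~\cite{kurbucz} likewise uses variation in the probabilities that is excluded from the outcome equation. Without an exclusion, the literature offers bounds \cite{cross,kallus,elzayn}.

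Fisher et al.\ also explain why their assumptions are hard to meet. Applicants are a selected population, so the census prior for race is wrong. Geography can affect outcomes directly: in a simulation of Pace~\cite{pace}, a fee tied to neighborhood income materially biases the least squares estimate of the price gap. They regard exogenous predictors as a requirement for identification, and they leave continuous outcomes such as price for future work.

We show that for such outcomes no predictor has to be exogenous. The simplest case of our result concerns a price or score
\begin{equation}\label{eq:reg}
V=m(R,Z)+\varepsilon_R ,
\end{equation}
where $R$ is race, $m$ is an arbitrary function, and the centered error has an arbitrary unknown law that depends only on race. This model places no restriction on $\EE[V\mid R,Z]$. It allows neighborhood fees, name-based discrimination, and racial gaps that change sign from place to place. Nevertheless $m$ is identified whenever $\phi$ is calibrated and puts no mass on any hyperplane. The general result, Claims~1 and~2, lets the direct effect be random, with a variance, skewness and jump distribution that also depend on $(R,Z)$. It permits vector outcomes and an unknown race prior. It gives approval rates as well when the decision is made from $(V,Z)$, as with an automated scorecard. Claims~3--5 address estimation.

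The closest earlier work is on mixtures. Henry, Kitamura and Salani\'e~\cite{henry} use a covariate that moves the mixing weights but is excluded from the components. Bordes et al.~\cite{bordes} and Hunter et al.~\cite{hunter} identify location mixtures of one symmetric law. Chen, Hu and Lewbel~\cite{chl} handle a misclassified binary regressor without instruments by using third moments and an unskewed error. Kitamura and Laage~\cite{kitamura} identify mixtures of regressions like \eqref{eq:reg} with unknown weights, under conditions on the regression functions and the error laws. We use the weights that BISG supplies, and need no condition on either. Comparing leading terms of transforms goes back to Teicher~\cite{teicher}. An arbitrary baseline law has no usable tail expansion, so we construct its leading term algebraically, using Borel's theorem on zero-free entire functions.

Our assumption restricts the shape of the outcome law, and it gives nothing new when only a binary approval is recorded. It can also be expensive in data, as Claim~5 quantifies.

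\section*{Notation}

\begin{align*}
R&\in\mathcal R,\quad K=|\mathcal R|\ge2 &&\text{Unobserved race}\\
Z& &&\text{Observed predictors of race; a value $z$ is a \emph{cell}}\\
\phi&=\phi(Z) &&\text{Known race probability vector}\\
V&\in\mathbb R^d &&\text{Observed price, score, or vector of credit variables}\\
Y&\in\{0,1\} &&\text{Observed approval}\\
H_{r,z}& &&\text{Law of $V$ given $R=r$ and $Z=z$}\\
\theta_r&=\EE[V\mid R=r] &&\text{Race-conditional mean, when it exists}\\
\beta_r&=\PP(Y=1\mid R=r) &&\text{Race-conditional approval rate}
\end{align*}

A \emph{weight vector} $w$ has positive entries that sum to one. Changing the race prior by the factors $w$ turns $\phi$ into
\[
p_r(w,\phi)=\frac{w_r\phi_r}{w^\top\phi}.
\]
A \emph{form} is a homogeneous polynomial in $\phi$, and a \emph{quadric} is the zero set of a nonzero real quadratic form. Every hyperplane through the origin is a quadric. We measure the richness of the race probabilities by
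\[
\eta=\sup\{\PP(\phi\in\mathcal Q):\mathcal Q\text{ is a quadric}\}.
\]
Thus $\eta=0$ if $\phi$ has a density on the simplex. For two races, $\eta$ is at most twice the largest atom of $\phi$.

\section*{Data-Generating Process}

Call a law on $\mathbb R^d$ \emph{zero-free} if its characteristic function extends to an entire function on $\mathbb C^d$ with no zeros. Every infinitely divisible law with all exponential moments is zero-free, because its L\'evy--Khintchine exponent is entire \cite[Theorem 25.17]{sato}. Examples are point masses, Gaussian laws, compound Poisson laws with bounded jumps, and their convolutions.

Given $R=r$ and $Z=z$, the outcome is a sum of two independent terms,
\[
V=\varepsilon+W,\qquad \varepsilon\sim F_r,\qquad W\sim D_{r,z}.
\]
The \emph{baseline} $F_r$ is any law. The \emph{direct effect} $D_{r,z}$ is any zero-free law, measurable in $z$. Taking $W=0$ gives (CI-YZ) for the outcome $V$, and taking $W=m(r,z)$ gives \eqref{eq:reg}. Gaussian regression with arbitrary mean and variance functions is included. So are bounded fees that arrive at a Poisson rate depending on race, name and location.

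\section*{Assumptions}

\begin{enumerate}[leftmargin=5em]
\item[(ACC-w)] Calibration up to the prior. $\PP(R=r\mid Z)=p_r(w,\phi)$ for some weight vector $w$.
\item[(ZF)] Zero-free direct effects. $H_{r,z}=F_r*D_{r,z}$ with every $D_{r,z}$ zero-free.
\item[(REL)] Relevance of race. $\PP(H_{r,Z}\ne H_{s,Z}\text{ for some }r,s)>4^K\eta$.
\item[(DEC)] Decisions from recorded variables. $Y$ is independent of $R$ given $(V,Z)$.
\end{enumerate}

(ACC) is the case of equal weights. If $\phi$ is calibrated in the general population, (ACC-w) holds among applicants whenever the probability of applying is a function of race times a function of $Z$. This kind of selection is known as factorizable joint shift~\cite{tasche}. (REL) is needed only when $w$ is unknown. Some such condition is unavoidable, since $w$ does not enter the law of $V$ given $Z$ when $H_{r,z}$ is the same for all races. (DEC) is needed only for approval rates.

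\section*{Proof of Identification}

\paragraph{Claim 1.}
Let $F_r,F'_r$ $(r\in\mathcal R)$ be arbitrary laws on $\mathbb R^d$, and let $w,w'$ be weight vectors. There is a set $\mathcal E$, depending only on these laws and vectors, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal E$ is a union of fewer than $4^K$ quadrics, which are hyperplanes if $w=w'$.
\item Suppose that the probability vector $\phi$ lies outside $\mathcal E$, that the laws $D_r,D'_r$ are zero-free, and that
\begin{equation}\label{eq:mix}
\sum_r p_r(w,\phi)\,F_r*D_r=\sum_r p_r(w',\phi)\,F'_r*D'_r .
\end{equation}
Then $F_r*D_r=F'_r*D'_r$ for every $r$. If $w\ne w'$, this law is moreover the same for all $r$.
\end{enumerate}

The point is that $\mathcal E$ does not depend on the direct effects. One exceptional set therefore serves all cells, although each cell has its own infinite-dimensional parameters.

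We use Borel's theorem \cite{borel}, \cite[Chapter VII]{lang}: \emph{if $f_1,\dots,f_N$ are entire on $\mathbb C$ and no difference $f_i-f_j$ with $i\neq j$ is constant, then $e^{f_1},\dots,e^{f_N}$ are linearly independent over $\mathbb C$.}

\paragraph{Proof.}
\emph{Step 1 (an ordered group of direct effects).}
Let
\[
\Gamma=\{e^f: f\text{ entire on }\mathbb C^d,\ f(0)=0\}.
\]
This multiplicative group contains the characteristic function of every zero-free law, since $\mathbb C^d$ is simply connected. List the real and imaginary parts of the Taylor coefficients of $f$ in a fixed sequence, and order $\Gamma$ lexicographically. The order is total and is preserved by multiplication.

Distinct elements $e^{f_1},\dots,e^{f_N}$ of $\Gamma$ are linearly independent. To see this, choose $u\in\mathbb C^d$ at which the $f_i$ take distinct values, and apply Borel's theorem to the functions $t\mapsto f_i(tu)$, which all vanish at zero. Hence each element of the ring $A=\operatorname{span}_{\mathbb C}\Gamma$ has a unique expression as a finite sum $\sum_g c_g\,g$.

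A nonzero element of $A$ is entire, so it is nonzero on a dense subset of $\mathbb R^d$. The continuous functions on $\mathbb R^d$ therefore form a torsion-free $A$-module: $\alpha x=0$ implies $\alpha=0$ or $x=0$.

\medskip\noindent
\emph{Step 2 (leading terms for arbitrary baselines).}
Let $a_r,a'_r$ be the characteristic functions of $F_r,F'_r$, and let $M$ be the $A$-module they generate. Among these generators choose a maximal subset that is independent over $A$, say with $q$ members. Every generator has a nonzero multiple in the span of this subset. Taking the product of the multipliers gives a nonzero $\alpha\in A$ with $\alpha M$ inside that span, which is isomorphic to $A^q$. By Step~1 the $A$-linear map $x\mapsto\alpha x$ is injective.

Through this embedding, regard each $x\in M$ as a finite sum $\sum_g x[g]\,g$ with coefficients $x[g]\in\mathbb C^q$. For $x\neq0$ define
\[
v(x)=\min\{g:x[g]\ne0\},\qquad \lc(x)=x[v(x)].
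\]
Then $v(gx)=g\,v(x)$ and $\lc(gx)=\lc(x)$ for $g\in\Gamma$. In terms of characteristic functions, \eqref{eq:mix} reads
\begin{equation}\label{eq:cf}
(w'^\top\phi)\sum_r w_r\phi_r\,g_ra_r=(w^\top\phi)\sum_r w'_r\phi_r\,g'_ra'_r,
\qquad g_r,g'_r\in\Gamma .
\end{equation}
Replace $a_r$ by $v(a_r)^{-1}a_r$ and absorb the factor in $g_r$, and do the same for the primed terms. The products are unchanged, and now $v(a_r)=v(a'_r)=1$.

The forms constructed below are vector-valued. The zeros of a nonzero vector-valued form lie among those of a nonzero real form, obtained by applying a suitable real-linear functional. It is these real zero sets that we place in $\mathcal E$.

\medskip\noindent
\emph{Step 3 (equal priors).}
Suppose $w=w'$ and put $x_r=g_ra_r-g'_ra'_r$, so that $\sum_r w_r\phi_rx_r=0$. If $x_r\ne0$, its leading coefficient is one of three fixed nonzero vectors:
\[
\lc(x_r)=
\begin{cases}
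\lc(a_r), & g_r<g'_r,\\
-\lc(a'_r), & g_r>g'_r,\\
\lc(a_r-a'_r), & g_r=g'_r .
\end{cases}
\]
Suppose some $x_r$ is nonzero. Let $I$ be the set of indices at which $v(x_r)$ is least among the nonzero $x_r$. Taking the coefficient of this least element gives
\[
\sum_{r\in I}w_r\phi_r\lc(x_r)=0 .
\]
The left side is a nonzero linear form in $\phi$. Each race is either absent from it or has one of three coefficients, so at most $4^K-1$ such forms can occur. Place their zeros in $\mathcal E$. For $\phi\notin\mathcal E$, every $x_r$ vanishes.

\medskip\noindent
\emph{Step 4 (different priors).}
Suppose $w\ne w'$. The forms $w^\top\phi$ and $w'^\top\phi$ are not proportional. By unique factorization, vector-valued linear forms $L,L'$ satisfy
\begin{equation}\label{eq:ufd}
(w'^\top\phi)L\equiv(w^\top\phi)L'
\quad\Longrightarrow\quad
L=(w^\top\phi)u,\quad L'=(w'^\top\phi)u\quad\text{for some vector }u .
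\end{equation}
Let $g$ be the least of the $2K$ elements $g_r,g'_r$. Put $I=\{r:g_r=g\}$ and $I'=\{r:g'_r=g\}$. The coefficient of $g$ in \eqref{eq:cf} gives
\[
(w'^\top\phi)\sum_{r\in I}w_r\phi_r\lc(a_r)-(w^\top\phi)\sum_{r\in I'}w'_r\phi_r\lc(a'_r)=0 .
\]
If this quadratic form vanishes identically, then \eqref{eq:ufd} applies. Here $u\ne0$ because $I\cup I'$ is nonempty, and positivity of the weights then forces $I=I'=\mathcal R$. The other $4^K-2$ possible pairs $(I,I')$ thus give nonzero forms. Place their zeros in $\mathcal E$.

Outside these zeros all $g_r$ and $g'_r$ are equal, and \eqref{eq:cf} becomes
\[
(w'^\top\phi)\sum_r w_r\phi_ra_r-(w^\top\phi)\sum_r w'_r\phi_ra'_r=0 .
\]
If this last form is nonzero, add its zeros to $\mathcal E$; then \eqref{eq:mix} has no solution outside $\mathcal E$. If it vanishes identically, \eqref{eq:ufd} gives $a_r=a'_r=u$ for all $r$, so all $2K$ products $g_ra_r$ and $g'_ra'_r$ coincide.
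\hfill$\square$

\paragraph{Claim 2.}
Let two models satisfy (ACC-w) and (ZF) and give the same law to $(Z,V)$. Suppose that they share the same $w$, or that one of them satisfies (REL). Then:
\begin{enumerate}[label=(\alph*)]
\item The weight vectors agree, and the conditional laws of $(R,V)$ given $Z=z$ agree outside a set of cells of probability at most $4^K\eta$.
\item If both models satisfy (DEC) and give the same law to $(Z,V,Y)$, then
\[
|\beta_r-\beta'_r|\le 4^K\eta/\PP(R=r)
\]
for every race of positive probability.
\item If $\eta=0$, the joint law of $(R,Z,V)$ is point-identified. Hence so are $\EE[V\mid R,Z]$ and $\theta$ when they exist, and so is $\beta$ under (DEC).
\end{enumerate}
When $w$ is known, $\eta$ may be computed over hyperplanes only.

\paragraph{Proof.}
Equation \eqref{eq:mix} holds in almost every cell, and $\PP(\phi\in\mathcal E)\le4^K\eta$. If $w\ne w'$, Claim~1 shows that in both models all races have the same law in almost every cell with $\phi\notin\mathcal E$. This contradicts (REL). So $w=w'$, and Claim~1 gives (a).

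Under (DEC),
\[
\PP(R=r,Y=1\mid Z=z)=p_r(w,\phi(z))\int\PP(Y=1\mid V=x,Z=z)\,H_{r,z}(dx).
\]
The two models agree on this quantity outside the exceptional cells, and they agree on $\PP(R=r)=\EE\,p_r(w,\phi)$. This proves (b), and (c) follows.
\hfill$\square$

\medskip\noindent
\emph{Note on finite tables:}
BISG takes finitely many values, so in practice $\eta>0$ and parts (a) and (b) are the relevant ones. For two races and known $w$, Step~3 leaves at most nine exceptional values of the race probability in $(0,1)$, however many cells there are. In cells where some $\phi_r$ vanish, Claim~1 can be applied to the remaining races.

\section*{Properties of Estimators under Direct Effects}

\subsection*{Minimum Distance Estimator}

Let $(Z_i,V_i)$, $i\le n$, be i.i.d., with $Z_i$ in a Euclidean space. Let $\hat H_i$ be the empirical law of $V_j$ over the $\lfloor\sqrt n\rfloor$ nearest neighbors $Z_j$ of $Z_i$ with $j\ne i$. Tied neighbors share their weight equally. For two laws, let $\rho$ be the absolute difference of their characteristic functions, integrated against the standard Gaussian measure.

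Fix weakly compact sets $\mathcal F$ and $\mathcal D$ of laws with uniformly bounded second moments, with every member of $\mathcal D$ zero-free. For instance, $\mathcal F$ may be all laws with second moment at most $B$, and $\mathcal D$ the infinitely divisible ones among them with jumps of size at most $B$. Fix also a compact set $\Omega$ of weight vectors. Choose $\hat w\in\Omega$, $\hat F_r\in\mathcal F$ and $\hat D_{ri}\in\mathcal D$ measurably so as to minimize
\[
\frac1n\sum_i\rho\Bigl(\hat H_i,\ \sum_r p_r(\hat w,\phi_i)\,\hat F_r*\hat D_{ri}\Bigr)
\]
to within $1/n$. For a known function $h$, set
\[
\hat\theta_r(h)=\frac{\sum_i p_r(\hat w,\phi_i)\int h\,d(\hat F_r*\hat D_{ri})}{\sum_i p_r(\hat w,\phi_i)} .
\]

\paragraph{Claim 3.}
Assume (ACC-w), (ZF) and $\eta=0$, with the true parameters in $\Omega$, $\mathcal F$ and $\mathcal D$. Assume (REL) or $\Omega=\{w\}$. If $h$ is measurable, grows at most linearly, and is almost surely continuous at $V$, then
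\[
\hat\theta_r(h)\xrightarrow{p}\EE[h(V)\mid R=r].
\]

This covers mean prices and the approval rates of a score cutoff that is not an atom of the score. No smoothness in $z$ is required. The proof is in Appendix~A.

\subsection*{Method of Moments in the Regression Model}

In model \eqref{eq:reg}, finitely many moments suffice, and estimation has a polynomial rate outside a bounded number of cells.

\paragraph{Claim 4.}
Assume (ACC) and model \eqref{eq:reg} with scalar $V$. Put $L=(2K)!$ and $N=(K-1)4^K$.
\begin{enumerate}[label=(\alph*)]
\item If two such models have the same finite moments of orders $1,\dots,L$ in every cell, then $m(\cdot,z)=m'(\cdot,z)$ for all $z$ with $\phi(z)$ outside a union of fewer than $4^K$ hyperplanes.
\item Fix $J>N$ cells, any $K$ of which have linearly independent probability vectors, and observe $n$ independent applicants in each. Suppose $|m|\le B$ and $\EE\varepsilon_r^{2L}\le B$. There is an estimator $\hat m$ for which the $(N+1)$st largest of the cell errors $\max_r|\hat m(r,z)-m(r,z)|$ has expectation at most $Cn^{-\gamma}$. Here $C,\gamma>0$ depend only on $B$ and the probability vectors.
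\end{enumerate}

The proof is in Appendix~B. We do not determine the best exponent $\gamma$.

\subsection*{Cumulant OLS and Its Minimax Optimality}

When direct effects are the same for all races, as with Pace's neighborhood fee, there is a closed-form estimator and we can find the exact rate.

Let $V$ be scalar, assume (ACC), and fix an odd integer $k$. Cell $z$ has probability vector $\phi_z$ and a fixed number $n_z\ge k$ of applicants, all independent, with $n=\sum_z n_z$. The target $\theta_r$ refers to the population in which cell $z$ has share $n_z/n$. Let $\mathcal M_k(B)$ be the class of models such that
\begin{itemize}
\item $H_{r,z}=F_r*D_z$, where $D_z$ need not be zero-free;
\item the $2k$th moments of every $F_r$ and $D_z$ are at most $B$;
\item the $k$th cumulant of $D_z$ is the same in all cells.
\end{itemize}
For $k=1$ the last condition is exogeneity in the mean. For $k=3$ it allows any shifts and any symmetric noise within the moment bound.

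Let $x(\phi)$ be the vector of all monomials of degree $k$ in $\phi$. We require
\[
\text{(ID-$k$)}\qquad \frac1n\sum_z n_z\,x(\phi_z)x(\phi_z)^\top\ \text{ has all eigenvalues at least }\lambda>0 .
\]
In each cell compute the $k$-statistic, the symmetric unbiased estimator of the $k$th cumulant of $V$. Regress it on $x(\phi_z)$ with weights $n_z$, and call the fitted polynomial $\hat Q$. Define
\[
\hat\Delta_{rs}=\Bigl(\frac{(\partial_r-\partial_s)^k\hat Q}{k!\,(k-1)!}\Bigr)^{1/k},
\qquad
c_{rs}=\frac{\sum_i\phi_{ir}\phi_{is}}{\sum_i\phi_{ir}},
\qquad
\hat\theta_r=\frac{\sum_i\phi_{ir}V_i}{\sum_i\phi_{ir}}+\sum_s c_{rs}\hat\Delta_{rs},
\]
using the real $k$th root. Here $\hat\Delta_{rs}$ estimates $\Delta_{rs}=b_r-b_s$, where $b_r$ is the mean of $F_r$. Thus $\hat\theta_r$ is the Weighting estimator plus a correction. For $k=1$, the normal equations show that it is exactly the surrogate OLS estimator of~\cite{fisher}.

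\paragraph{Claim 5.}
Let $k\ge3$ be odd, and assume (ACC) and (ID-$k$). There are $c,C>0$, depending only on $k,K,B,\lambda$, such that:
\begin{enumerate}[label=(\alph*)]
\item For every model in $\mathcal M_k(B)$,
\[
\EE|\hat\theta_r-\theta_r|\le C\min\Bigl\{n^{-1/(2k)},\ n^{-1/2}\bigl(1+\max_{s\ne r}|\Delta_{rs}|^{1-k}\bigr)\Bigr\}.
\]
\item For $r\ne s$, every estimator of $\theta_r-\theta_s$ has expected absolute error at least $cn^{-1/(2k)}$ at some model in $\mathcal M_k(B)$ with Gaussian baselines and zero-free direct effects. For $k=3$ the direct effects can be taken to be nonrandom shifts.
\end{enumerate}

The minimax rate under unknown race-neutral shifts is therefore $n^{-1/6}$, and three applicants per cell are enough to attain it. The usual rate $n^{-1/2}$ returns when the gaps $\Delta_{rs}$ are bounded away from zero. The proof is in Appendix~C. Its lower bound uses the design only through $1-c_{rr}\ge\lambda$ and works for every odd $k\ge3$. Hence no power of $n$ is a uniform rate over the whole class (ZF).

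\section*{Violation Scenarios}

The following exact examples mark the limits of Claim~1. In the first three there are two races, $0$ and $1$, and $\phi\in(0,1)$ denotes the calibrated probability of race~$1$. Its distribution is arbitrary. Put $\tau=\EE[\phi\mid R=1]-\EE[\phi\mid R=0]$, so that $\tau<1$.

\subsection*{The \emph{Exponential Tail} Scenario}
Let the baseline be zero for race~$0$ and standard exponential for race~$1$. Let $W$ be exponential with mean $1-\phi$ for both races. By an identity familiar from Gaver and Lewis~\cite{gaver}, the characteristic function of $V$ in every cell is
\[
\Bigl(1-\phi+\frac{\phi}{1-it}\Bigr)\frac1{1-i(1-\phi)t}=\frac1{1-it}.
\]
The data match a model in which $V$ is independent of $(R,Z)$, yet $\theta_1-\theta_0=1-\tau>0$. Infinite divisibility with only some exponential moments is therefore not enough.

\subsection*{The \emph{Complex Zero} Scenario}
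Compare $V=R$ with $V=W$, where $W$ is Bernoulli$(\phi)$ and independent of $R$ given $Z$. The observable laws agree, and the disparities are $1$ and $\tau$. The characteristic function of $W$ is entire but has complex zeros. Adding the same Gaussian noise to both models gives a continuous example.

\subsection*{The \emph{Rescaled Baseline} Scenario}
Let $V$ be uniform on $[0,1]$ in every cell. Race~$1$ may occupy $[0,\phi]$ or $[1-\phi,1]$, which gives disparities $\mp(1-\tau)/2$. In both models every $H_{r,z}$ is a shifted and rescaled uniform law. So arbitrary rescaling of an arbitrary baseline cannot be allowed in addition to shifts.

\subsection*{The \emph{Tied Probability} Scenario}
Take $K$ races with a common Gaussian baseline, and assume (ACC). Suppose two disjoint nonempty sets of races have equal total probability. Shifting the first set by $1$ and the second by $-1$ gives the same mixture as the opposite shifts. This produces $(3^K-2^{K+1}+1)/2$ distinct exceptional hyperplanes. The count in Claim~1 must therefore grow exponentially in $K$.

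\section*{Conclusion}

For prices and scores, an exogenous predictor of race is not necessary for identification. If direct effects are zero-free and the race probabilities are calibrated and sufficiently varied, the race-specific outcome laws are determined even though their means are unrestricted. Under (REL) the race prior is determined too. An examiner auditing a score-based decision can therefore identify approval rates from the score in settings where the approval indicator alone gives only bounds.

The price is a restriction on distributional shape, and slower convergence when disparities are small. Open questions include (i) the sharp rate in model \eqref{eq:reg}, (ii) confidence intervals and specification tests under (ZF), and (iii) how well (ZF) describes prices in data where race is recorded.

\begin{thebibliography}{99}
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
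\bibitem{bordes} L. Bordes, S. Mottelet and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.} 34, 2006.
\bibitem{borel} \'E. Borel. Sur les z\'eros des fonctions enti\`eres. \emph{Acta Math.} 20, 1897.
\bibitem{chen} J. Chen, N. Kallus, X. Mao, G. Svacha and M. Udell. Fairness under unawareness: assessing disparity when protected class is unobserved. \emph{FAT*}, 2019.
\bibitem{chl} X. Chen, Y. Hu and A. Lewbel. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. \emph{Economics Letters} 100, 2008.
\bibitem{cross} P. Cross and C. Manski. Regressions, short and long. \emph{Econometrica} 70, 2002.
\bibitem{elliott} M. Elliott et al. Using the Census Bureau's surname list to improve estimates of race/ethnicity and associated disparities. \emph{Health Serv. Outcomes Res. Methodol.} 9, 2009.
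\bibitem{elzayn} H. Elzayn et al. Measuring and mitigating racial disparities in tax audits. \emph{Quart. J. Econ.} 140, 2025.
\bibitem{fisher} S. Fisher, D. Lesnik and T. Sch\"afer. Principled frequentist estimation of racial disparity in credit approval under unobserved race. arXiv:2511.14951, 2025.
\bibitem{gaver} D. Gaver and P. Lewis. First-order autoregressive gamma sequences and point processes. \emph{Adv. Appl. Probab.} 12, 1980.
\bibitem{henry} M. Henry, Y. Kitamura and B. Salani\'e. Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.} 5, 2014.
\bibitem{hunter} D. Hunter, S. Wang and T. Hettmansperger. Inference for mixtures of symmetric distributions. \emph{Ann. Statist.} 35, 2007.
\bibitem{kallus} N. Kallus, X. Mao and A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. \emph{Management Science} 68, 2022.
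\bibitem{kitamura} Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.
\bibitem{kurbucz} M. Kurbucz. Identification of latent group effects under conditional calibration. arXiv:2604.08798, 2026.
\bibitem{lang} S. Lang. \emph{Introduction to Complex Hyperbolic Spaces}. Springer, 1987.
\bibitem{mccartan} C. McCartan, R. Fisher, J. Goldin, D. Ho and K. Imai. Estimating racial disparities when race is not observed. arXiv:2303.02580, 2024.
\bibitem{pace} R. Pace. The hidden biases in BISG proxy-based disparity estimates. 2021. As described in~\cite{fisher}.
\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge, 1999.
\bibitem{stone} C. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
\bibitem{tasche} D. Tasche. Factorizable joint shift in multinomial classification. arXiv:2207.14514, 2022.
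\bibitem{teicher} H. Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem{wu} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\end{thebibliography}

\appendix

\section{Proof of Consistency (Claim 3)}

\emph{Step 1 (the fitted mixtures converge).}
Stone's theorem~\cite{stone} states that nearest-neighbor regression with $k_n\to\infty$ and $k_n/n\to0$ is consistent in $L^1$ for every law of a Euclidean regressor and a bounded response. Apply it to $e^{it^\top V}$ for each $t$ and integrate by dominated convergence. This gives
\[
e_n:=\frac1n\sum_i\rho\bigl(\hat H_i,\ \mathrm{Law}(V\mid Z=Z_i)\bigr)\xrightarrow{p}0 .
\]
The truth is feasible in the minimization. So the average distance between the fitted and true mixtures is at most $2e_n+1/n$.

\medskip\noindent
\emph{Step 2 (compactness).}
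It suffices to prove almost sure convergence along any subsequence on which $e_n\to0$ almost surely. The empirical law of $(\phi_i,(D_{r,Z_i})_r)$ converges weakly to its population law almost surely. Fix a sample path on which both limits hold.

Let $\nu_n$ be the empirical law of the triples $(\phi_i,(D_{r,Z_i})_r,(\hat D_{ri})_r)$, which lie in a compact metrizable space. Every subsequence has a further subsequence along which $\nu_n\to\nu$, $\hat F_r\to F'_r$ and $\hat w\to w'$. The distance between the two mixtures is jointly continuous in all these arguments. By Step~1, equation \eqref{eq:mix} holds for $\nu$-almost every $(\phi,D,D')$.

\medskip\noindent
\emph{Step 3 (identification of the limit).}
The set $\mathcal E$ of Claim~1 depends only on $(F,F',w,w')$. Under $\nu$ the pair $(\phi,D)$ has its population law, so $\phi\notin\mathcal E$ almost surely. Hence $F'_r*D'_r=F_r*D_r$ almost surely. Also $w'=w$, by (REL) or because $\Omega=\{w\}$.

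Since $\eta=0$, every $\phi_r$ is almost surely positive, so almost every $F_r*D_r$ gives no mass to the discontinuities of $h$. The second moment bounds make $h$ uniformly integrable. The map
\[
(\tilde w,\tilde F,\phi,\tilde D)\mapsto p_r(\tilde w,\phi)\int h\,d(\tilde F_r*\tilde D_r)
\]
is therefore bounded, and continuous almost everywhere under the limit law. After division by $n$, the numerator of $\hat\theta_r(h)$ tends to $\EE[h(V)\mathbf 1\{R=r\}]$ and the denominator to $\PP(R=r)>0$. These limits do not depend on the subsequence.
\hfill$\square$

\section{Proof of Identification from Finitely Many Moments (Claim 4)}

\emph{Step 1 (an approximate relation).}
Work with formal power series in $t$. Let $\psi=(\psi_r,\psi'_r)_r$ be the $2K$ moment generating series of the errors, truncated after order $L$. Each entry is $1+O(t^2)$. For each cell define the row
\[
x_z=\bigl(\phi_r(z)e^{tm(r,z)},\ -\phi_r(z)e^{tm'(r,z)}\bigr)_r .
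\]
Equality of moments says that $x_z\psi=O(t^{L+1})$ for all $z$.

\medskip\noindent
\emph{Step 2 (an exact relation).}
Let $q\le2K$ be the rank of these rows over the field $\mathbb C((t))$, and choose a nonzero $q\times q$ minor. It is a linear combination of at most $q!\le L$ distinct exponentials. By the Vandermonde determinant, it vanishes at zero to order at most $L-1$.

Cramer's rule now gives a vector $\zeta=O(t^2)$, supported on the columns of the minor, with $x_z\zeta=x_z\psi$ for the $q$ chosen rows. These rows span the others. So $\tilde\psi=\psi-\zeta$ satisfies $x_z\tilde\psi=0$ for every $z$, and its entries are still $1+O(t^2)$.

Steps~2 and~3 in the proof of Claim~1 use only an ordered group of linearly independent elements and a torsion-free module over their span. Apply them to $\Gamma=\{e^{mt}:m\in\mathbb R\}$ and the module $\mathbb C[[t]]$. Outside fewer than $4^K$ hyperplanes we obtain
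\[
e^{tm(r,z)}\tilde\psi_r=e^{tm'(r,z)}\tilde\psi'_r .
\]
Comparing coefficients of $t$ proves (a). The argument does not require the coefficients of $\psi$ to be moments of actual laws.

\medskip\noindent
\emph{Step 3 (stability).}
Let the values $m(r,z)$ range over $[-B,B]$ and the error moments of orders $2,\dots,L$ over $[-1-B,1+B]$. For two points of this box, let $f$ be the largest difference between their implied cell moments of orders up to $L$. Let $g$ be the $(N+1)$st largest of the cell errors. Both functions are continuous and semialgebraic. A hyperplane contains at most $K-1$ of the probability vectors, so (a) shows that $f=0$ implies $g=0$.

The \L ojasiewicz inequality \cite[Corollary 2.6.7]{bcr} states that continuous semialgebraic functions on a compact semialgebraic set with this property satisfy $|g|^j\le C|f|$ for some integer $j\ge1$. Take as estimator a point of the box that minimizes the largest deviation from the sample moments. Between this point and the truth, $f$ is at most twice the largest sampling error, so $\EE f\le Cn^{-1/2}$. Jensen's inequality gives (b) with $\gamma=1/(2j)$.
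\hfill$\square$

\section{Proof of the Minimax Rate (Claim 5)}

Constants depend only on $k,K,B,\lambda$. Let $\theta^{\mathrm W}_r$ be the expectation of the Weighting estimator. Since
\[
\EE[V\mid R=r,Z=z]-\EE[V\mid Z=z]=\sum_s\phi_{zs}\Delta_{rs},
\]
we have
\begin{equation}\label{eq:corr}
\theta_r=\theta^{\mathrm W}_r+\sum_s c_{rs}\Delta_{rs}.
\end{equation}
For $s\ne r$, the monomial $\phi_r^{k-1}\phi_s$ is a coordinate of $x(\phi)$, and its square is at most $\phi_r(1-\phi_r)$. So (ID-$k$) gives $\sum_i\phi_{ir}(1-\phi_{ir})\ge\lambda n$. In particular $\sum_i\phi_{ir}\ge\lambda n$ and $1-c_{rr}\ge\lambda$.

\medskip\noindent
\emph{Step 1 (the cumulant is a polynomial).}
The $l$th moment $A_l(\phi)$ of $\sum_r\phi_rF_r$ is linear in $\phi$. Cumulants add under convolution, so the $k$th cumulant of $V$ in cell $z$ equals
\[
\text{constant}+\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}A_{|S|}(\phi_z),
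\]
where $\pi$ runs over partitions of $\{1,\dots,k\}$. As $k$ is odd, the only term of degree $k$ is $(k-1)!\,(b^\top\phi_z)^k$. Multiply the lower-degree terms by powers of $\sum_r\phi_r=1$ to obtain a form $Q$ of degree $k$. The operator $\partial_r-\partial_s$ annihilates $\sum_r\phi_r$, so
\[
(\partial_r-\partial_s)^kQ=k!\,(k-1)!\,\Delta_{rs}^k .
\]

\medskip\noindent
\emph{Step 2 (upper bound).}
The $k$-statistic is a U-statistic of order $k$ whose kernel has bounded second moment. Its variance is thus at most $C/n_z$. The weighted regression is unbiased for the coefficients of $Q$, with covariance at most $C\bigl(\sum_z n_zx(\phi_z)x(\phi_z)^\top\bigr)^{-1}$. Hence
\[
\EE\bigl(\hat\Delta_{rs}^k-\Delta_{rs}^k\bigr)^2\le C/n .
\]
For odd $k$ and real $x,y$, we have both $|x-y|\le2|x^k-y^k|^{1/k}$ and $|x-y|\,|y|^{k-1}\le2|x^k-y^k|$. The Weighting estimator has variance at most $C/\sum_i\phi_{ir}\le C/(\lambda n)$. Together with \eqref{eq:corr}, these bounds prove (a).

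\medskip\noindent
\emph{Step 3 (moment matching).}
We use a version of the standard bound for Gaussian mixtures with matching moments; see~\cite{wu}. Let $\xi$ be standard normal with density $\varphi$. Let $U,U'$ be independent of $\xi$, with bounded $2k$th moments and equal moments of orders below $k$. For $0<\delta\le1$, the densities $f,f'$ of $\xi+\delta U$ and $\xi+\delta U'$ satisfy
\begin{equation}\label{eq:hell}
\int(\sqrt f-\sqrt{f'})^2\le C\delta^{2k}.
\end{equation}

To prove this, subtract the common mean from $U$ and $U'$. Jensen's inequality then gives $f\ge\varphi\,e^{-\delta^2\EE U^2/2}\ge c\varphi$. Let $T_u(x)$ be $\varphi(x-u)$ minus its Taylor polynomial in $u$ of degree $k-1$. Then $f-f'=\EE T_{\delta U}-\EE T_{\delta U'}$. Taylor's formula and orthogonality of the Hermite polynomials give
\[
\int|T_u|\le C|u|^k\quad\text{for all }u,
\qquad
\int\frac{T_u^2}{\varphi}=\sum_{l\ge k}\frac{u^{2l}}{l!}\le e\,u^{2k}\quad\text{for }|u|\le1 .
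\]
Write $f-f'=f_1+f_2$ by splitting each expectation according to whether the shift is at most one in absolute value or exceeds one. Then $\int f_1^2/\varphi\le C\delta^{2k}$. Also $\int|f_2|\le C\delta^{2k}$, because $|u|^k\le u^{2k}$ for $|u|>1$. Finally,
\[
(\sqrt f-\sqrt{f'})^2\le\min\{(f-f')^2/f,\ |f-f'|\}\le4f_1^2/f+2|f_2| ,
\]
which gives \eqref{eq:hell}.

\medskip\noindent
\emph{Step 4 (two close models).}
Fix $r$. For each cell choose $y_{z1},\dots,y_{zk}$ so that $\sum_j j^ly_{zj}$ equals the $l$th cumulant of Bernoulli$(\phi_{zr})$ for $1\le l<k$, and equals zero for $l=k$. The matrix $(j^l)$ is invertible, so $|y_{zj}|<\Lambda$ for some $\Lambda$ depending only on $k$. In both models the direct effect is $W=\delta\sum_{j=1}^k jP_j$, with independent Poisson variables $P_j$.
\begin{itemize}
\item In the first model, race $r$ has baseline $\xi+\delta$, all other races have baseline $\xi$, and $\EE P_j=\Lambda$.
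\item In the second model, every race has baseline $\xi$, and $\EE P_j=\Lambda+y_{zj}$.
\end{itemize}
The direct effects are zero-free, and their $k$th cumulant does not depend on $z$. Multiplying $V$ by a small constant puts both models in $\mathcal M_k(B)$ and changes only the constants below.

In each cell the two laws of $V$ have the form required in Step~3. In particular the cell means agree, and so does $\theta^{\mathrm W}$. By \eqref{eq:corr}, the two values of $\theta_r-\theta_s$ differ by
\[
\delta(1-c_{rr}+c_{sr})\ge\lambda\delta .
\]
By \eqref{eq:hell}, the squared Hellinger distance between the two laws of the sample is at most $Cn\delta^{2k}$. Take $\delta$ to be a small multiple of $n^{-1/(2k)}$, so that their total variation distance is at most $1/2$. Le Cam's two-point bound gives expected error at least $\lambda\delta/4$ under one of the two models.

For $k=3$ with nonrandom shifts, use instead the baseline $\xi\pm\delta$ for race $r$, the baseline $\xi$ for the others, and $W=\mp\delta\phi_{zr}$. Then $V=\xi\pm\delta(\mathbf 1\{R=r\}-\phi_{zr})$. The two signs give the same first two moments, and their values of $\theta_r-\theta_s$ differ by at least $2\lambda\delta$. The same argument completes the proof of (b).
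\hfill$\square$

\end{document}
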